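# What Is the Sample Complexity of Reinforcement Learning Near a Given Approximate Model?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner knows a Markov decision process (MDP) $\mathcal M_0$, is promised that the true MDP lies within total-variation distance $\beta$ of it, and must find an $\varepsilon$-optimal policy from a generative model. Feng, Yin and Yang bounded the cost by counting the near-optimal actions of $\mathcal M_0$, and proved a lower bound for one family of models. We give upper and lower bounds for *every* $\mathcal M_0$, both governed by the value $\Lambda$ of an experimental design problem. The bounds are non-asymptotic, with remainders nearly linear in the number of candidate actions. As $\varepsilon\to0$, for all but countably many $\beta$, they match up to one logarithm for any fixed discount factor. At high confidence they match up to a universal constant for all discount factors, and the complexity is $\Theta(\Lambda\varepsilon^{-2}\log(1/\delta))$. We also find the exact threshold for eliminating an action, which the earlier bounds left open.

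## 1 Introduction

Reinforcement learning (RL) needs many samples, and samples from a real system are expensive. An imperfect simulator is often available. Feng, Yin and Yang (2019) formalized this situation: the learner knows a model $\mathcal M_0$, and the true model is within total-variation (TV) distance $\beta$ of it.

Let $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Their algorithm removes the suboptimal actions whose gap in $\mathcal M_0$ is at least
$$\overline C=2\min\{H,\beta H^2\}-\varepsilon/(2H).$$
It learns with the remaining $\overline N$ actions from $\widetilde O(\overline NH^3\varepsilon^{-2}\log(1/\delta))$ samples. Their lower bound counts the actions below a smaller threshold, and it is proved for a family in which each action leads to its own noisy state. Tightness is thus known only on that family, and only when few gaps fall between the two thresholds. A user, however, holds one particular simulator, and wants to know:

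> *What is the sample complexity for a given approximate model?*

No function of the gaps can answer this. Two models with the same optimal $Q$-function can have complexities with an arbitrarily large ratio (Section 5.2).

Our answer uses a different quantity. For a model $\mathcal M$, let $\lambda(\mathcal M)$ be the variance of comparing its optimal policies with one another, under the best allocation of samples. Let $\Lambda(\beta)$ be the supremum of $\lambda$ over the ball around $\mathcal M_0$. Up to lower-order terms and an arbitrarily small change of radius, we show that for every $\mathcal M_0$ the sample complexity lies between constant multiples of
$$\frac{\Lambda(\beta)}{\varepsilon^2}\log\frac1\delta\qquad\text{and}\qquad\frac{\Lambda(\beta)}{\varepsilon^2}\Big(\log\frac1\delta+H^2\log 2K\Big).$$
Here $K$ is the number of candidate state-action pairs. The coefficient $\Lambda(\beta)$ is at most $2H^3$ times the number of actions that can be tied *simultaneously*, and it can be far smaller.

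Two arguments remove the extra factor of the number of states that a union bound over policies would cost. First, any difference between two policies is a combination of single-action switches with total weight at most $2H$. Second, the design criterion can be estimated, uniformly over all allocations, from far fewer samples than are needed to learn the transition kernel.

### 1.1 Related Work

The closest work is Feng, Yin and Yang (2019), whose problem we adopt. Lyu, Jiang and Cheung (2025) study a predicted kernel of unknown accuracy and give an instance on which even an exact prediction cannot improve the rate. Other forms of side information include models that are wrong in a few places (Jiang, 2018), predicted $Q$-values (Golowich and Moitra, 2022), and offline data with shifted dynamics (Wu et al., 2026). These works do not determine the complexity of an arbitrary given ball.

Our criterion is a variance-weighted form of the designs used in linear bandits (Soare et al., 2014; Fiez et al., 2019). Narang et al. (2024) apply designs for policy differences to episodic RL, with bounds that involve the logarithm of the number of policies. The use of an empirical-process bound in place of a union bound follows Katz-Samuels et al. (2020). Zanette et al. (2019) and Al Marjani and Proutiere (2021) give gap- and variance-dependent guarantees with a generative model.

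We borrow three further ideas. Recentering at a pilot value function is the variance reduction of Sidford et al. (2018). Our alternative models are linear tilts, as in the local lower bounds of Khamaru et al. (2021). Lemma 1 adapts the sharp simulation lemma of Lobel and Parr (2024) to rewards that depend on the next state.

**Outline.** Section 2 fixes notation, Section 3 states the results, and Section 4 derives the two bounds. Section 5 evaluates $\Lambda$ and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Preliminary

The letter $C$ denotes universal constants. The notation $\widetilde O$ hides factors polylogarithmic in the parameters. Operations on vectors are entrywise.

**Markov Decision Process.** We fix a finite state space $\mathcal S$, finite action sets and $\gamma\in(0,1)$. A state-action pair is written $z$, and its state is $s_z$. A model $\mathcal M=(p,r)$ has transition rows $p_z$ and rewards $r(z,s')\in[0,1]$.

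Policies are deterministic and stationary. A policy is $\varepsilon$-optimal if $V^\pi(s)\ge V^*(s)-\varepsilon$ at every state. Put
$$\Delta(z)=V^*(s_z)-Q^*(z),\qquad \sigma_z^2=\operatorname{Var}_{s'\sim p_z}\big(r(z,s')+\gamma V^*(s')\big),$$
and let $Z^*(\mathcal M)=\{z:\Delta(z)=0\}$. A subscript $0$ refers to $\mathcal M_0$.

The occupancy vector $\mu_s^\pi(z)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(z_t=z\mid s_0=s)$ has total mass $H$. Telescoping gives, for every $f:\mathcal S\to\mathbb R$,
$$V^\pi(s)-f(s)=\sum_z\mu^\pi_s(z)\Big(\mathbb E_{s'\sim p_z}[r(z,s')+\gamma f(s')]-f(s_z)\Big).\tag{1}$$
If all rows of two kernels differ by at most $\eta$ in $\ell_1$, their time-$t$ distributions differ by at most $t\eta$. Hence their occupancies satisfy
$$\|\mu_s^\pi-\mu_s'^{\,\pi}\|_1\le H^2\eta.\tag{2}$$

**TV-distance for MDPs.** The ball $B(\mathcal M_0,t)$ consists of the models with $\max_z\|p_z-p_{0,z}\|_1\le t$ and $\|r-r_0\|_\infty\le t$. For $\beta\in(0,1]$, put $b=\beta/2$ and
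$$D=D(\beta)=\frac{(1-b)\beta+bH}{1-\gamma(1-b)},\qquad\text{so that}\qquad D=(1-b)(\beta+\gamma D)+bH.\tag{3}$$
Then $D\le\min\{H,\frac32\beta H^2\}$, and $D\le\beta H^2$ if $\gamma\ge1/2$. The *candidates* are the pairs in $\mathcal K=\{z:\Delta_0(z)\le2D\}$, and $K=|\mathcal K|$.

**Generative Model.** A query at $z$ returns an independent draw $s'\sim p_z$ and the reward $r(z,s')$. Queries may be adaptive.

**Design Value.** Let $Z$ be a set of pairs containing at least one pair at each state, and let $\Pi(Z)$ be the set of policies that use only $Z$. Define
$$\mathcal D(p,Z)=\{\mu_s^\pi-\mu_s^{\pi'}:s\in\mathcal S,\ \pi,\pi'\in\Pi(Z)\},\qquad R_{p,Z}(w)=\max_{d\in\mathcal D(p,Z)}\Big(\sum_{z\in Z}w_z^2d_z^2\Big)^{1/2}.$$
The function $R_{p,Z}$ is a seminorm, is nondecreasing in each $|w_z|$, and is at most $2H\|w\|_\infty$. Set
$$\lambda(\mathcal M,Z)=\inf_\omega\ \max_{d\in\mathcal D(p,Z)}\ \sum_{z\in Z}\frac{\sigma_z^2d_z^2}{\omega_z}=\inf_\omega R_{p,Z}(\sigma/\sqrt\omega)^2,$$
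where $\omega$ ranges over positive probability vectors on $Z$. This value is nondecreasing in $Z$. Finally,
$$\lambda(\mathcal M)=\lambda(\mathcal M,Z^*(\mathcal M)),\qquad \Lambda(t)=\sup_{\mathcal M\in B(\mathcal M_0,t)}\lambda(\mathcal M).$$

## 3 Main Results

**Problem 1.** Given $\mathcal M_0$ and $\beta$, call an algorithm *correct* if, on every $\mathcal M\in B(\mathcal M_0,\beta)$, it returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Determine $n^*$, the infimum over correct algorithms of the largest expected number of samples on this ball.

Our algorithm finds the nearly optimal pairs, learns how to divide samples among them, and spends its main budget on estimating Bellman residuals. It has a slack parameter $\xi\in(0,1]$. With a small universal constant $c_0$, set
$$L=\log\frac{32K}\delta,\qquad L'=L+H^2\log 2K,\qquad \tau=\frac{c_0\varepsilon}{\sqrt{L'}}.$$
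With a large universal constant $C_0$, let $m\ge3$ be the least integer such that
$$\frac m{\log m}\ge C_0H^4L\Big(\frac1\varepsilon+\frac1{\xi^2}\Big),$$
and put $\zeta=H^2\sqrt{L/m}$.

**Algorithm 1 (Transfer RL by optimal design).** Each step uses fresh samples.

1. Compute $\mathcal K$ from $\mathcal M_0$.
2. Sample each pair of $\mathcal K$ $m$ times. Let $\widehat Q,\widehat V$ be the optimal value functions of the empirical MDP on $\mathcal K$. Set $Z=\{z\in\mathcal K:\widehat V(s_z)-\widehat Q(z)\le2\zeta\}$.
3. Sample each pair of $Z$ $m$ times. Form the empirical kernel $\widehat p$ and the sample standard deviations $\widehat\sigma_z$ of $r(z,s')+\gamma\widehat V(s')$.
4. Choose integers $n_z\ge m$ of least sum such that $R_{\widehat p,Z}(\widehat\sigma/\sqrt n)\le2\tau$.
5. Sample each $z\in Z$ $n_z$ times. Let $\widehat\theta_z$ be the average of $r(z,s')+\gamma\widehat V(s')-\widehat V(s_z)$.
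6. Sample each pair of $Z$ $m$ times. Output a policy in $\Pi(Z)$ that is optimal for this last empirical kernel and the rewards $\widehat\theta$.

**Theorem 1 (Main Result – Upper Bound).** *Let $\mathcal M_0$ be any model, and let $\varepsilon>0$, $\delta\in(0,1)$ and $\xi\in(0,1]$. On every $\mathcal M\in B(\mathcal M_0,\beta)$, with probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-optimal policy after at most*
$$O\bigg(\frac{\Lambda(\beta+\xi)}{\varepsilon^2}\Big(\log\frac1\delta+H^2\log2K\Big)\bigg)+\widetilde O\bigg(KH^4\Big(\frac1\varepsilon+\frac1{\xi^2}\Big)\bigg)$$
*samples. The same bound holds for $n^*$.*

**Theorem 2 (Main Result – Lower Bound).** *Let $\mathcal M_0$ be any model, and let $\varepsilon>0$, $\delta\in(0,1/4)$ and $\xi\in(0,\beta]$. Then*
$$n^*\ge\frac12\log\frac1{4\delta}\cdot\bigg[\frac{\Lambda(\beta-\xi)}{9\varepsilon^2}-K\Big(\frac{5H^3}\varepsilon+\frac1{\xi^2}\Big)\bigg].$$

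Put $a=\Lambda(\beta-\xi)/(KH^4)$. Both remainders are dominated once $\varepsilon$ is below $\min\{a,\xi\sqrt a\}$ by a polylogarithmic factor. Apart from logarithms, the size of the MDP enters this condition only through the design value per candidate.

The function $\Lambda$ is bounded and nondecreasing, so it has at most countably many discontinuities. Letting $\varepsilon\to0$ and then $\xi\to0$ gives the following.

**Corollary 1 (Every Approximate Model).** *For every $\mathcal M_0$, every $\delta\le1/8$ and every $\beta$ at which $\Lambda$ is continuous,*
$$\frac{\Lambda(\beta)}{54}\log\frac1\delta\le\liminf_{\varepsilon\to0}\varepsilon^2n^*\le\limsup_{\varepsilon\to0}\varepsilon^2n^*\le C\Lambda(\beta)\Big(\log\frac1\delta+H^2\log2K\Big).$$
*For fixed $\gamma$, the two sides agree within a factor $O(\log 2K)$. If $\delta\le(2K)^{-H^2}$, they agree within a universal constant.*

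Only Step 1 uses $\mathcal M_0$, and the proof of Theorem 1 needs only that $\mathcal K\supseteq Z^*(\mathcal M)$. This gives a second consequence.

**Corollary 2 (Learning Without the Approximate Model).** *Run Algorithm 1 with $\mathcal K$ equal to the set of all pairs. It then needs neither $\mathcal M_0$ nor $\beta$, and it satisfies Theorem 1 on every ball, with $K$ the total number of pairs.*

In the regimes where the bounds match, the leading term is therefore set by where the true model lies. Being told $\mathcal M_0$ affects only logarithms, constants and lower-order terms.

Our last result locates the elimination threshold.

**Theorem 3 (The Exact Threshold).**

*(i) Keep only the pairs of one optimal policy of $\mathcal M_0$ and the pairs with $\Delta_0<2D-\varepsilon/2$. In every model of $B(\mathcal M_0,\beta)$, this lowers the optimal values by at most $\varepsilon/2$.*

*(ii) Let $\gamma\ge1/2$, $0<t<2D$, $t\le H/2$ and $N\ge1$. There is a model $\mathcal M_0$ with $2N+8$ pairs in which one state has one optimal action and $N$ actions of gap $t$, every other state has a single action, and $n^*=\Omega(NH^3\varepsilon^{-2}\log(1/\delta))$ for $\delta\le1/8$ and all small $\varepsilon$.*

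If the gaps in (ii) were at least $2D$, part (i) would give $n^*=0$. For $\gamma\ge1/2$ we have $2D-\varepsilon/2\le\overline C$, and (i) allows this smaller threshold in the algorithm of Feng, Yin and Yang. One can then run that algorithm or Algorithm 1, whichever has the better guarantee.

## 4 Analysis

The lemmas of this section are proved in Appendix A.

### 4.1 Proofs of the Upper Bound

The first lemma justifies Step 1. The second turns near ties into exact ties in a nearby model.

**Lemma 1.** *If $\mathcal M\in B(\mathcal M_0,\beta)$, then $\|Q^\pi-Q^\pi_0\|_\infty\le D$ for all $\pi$, and $\|Q^*-Q_0^*\|_\infty\le D$. Consequently $Z^*(\mathcal M)\subseteq\mathcal K$.*

**Lemma 2.** *If $\xi\le1$ and $Z^*(\mathcal M)\subseteq Z\subseteq\{\Delta\le\xi\}$, then some $\mathcal M'\in B(\mathcal M,\xi)$ has $\lambda(\mathcal M')\ge\lambda(\mathcal M,Z)/4$.*

In the next two lemmas $Z$ is fixed and $|Z|\le K$. Lemma 3 is useful even when $m\ll|\mathcal S|$, where $\widehat p$ may be far from $p$.

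**Lemma 3.** *Let $\widehat p$ be formed from $m$ samples per pair. With probability at least $1-4Ke^{-L}$,*
$$|R_{\widehat p,Z}(w)-R_{p,Z}(w)|\le C\zeta\log m\,\|w\|_\infty\qquad\text{for all }w\in\mathbb R^Z.$$

**Lemma 4.** *Let the variables $e_z$, $z\in Z$, be independent. Suppose $e_z$ is the centred average of $n_z\ge m$ i.i.d. variables in $[0,H]$ with standard deviation $\widetilde\sigma_z$. With probability at least $1-e^{-L}$,*
$$\max_{d\in\mathcal D(p,Z)}\langle d,e\rangle\le C\Big(R_{p,Z}(\widetilde\sigma/\sqrt n)\sqrt{L'}+\frac{H^3L}m\Big).$$

For Step 6 we use a known guarantee.

**Fact** (Zurek and Chen, 2026, Theorem 1). *Consider an MDP with $S$ states, $A$ actions and known rewards in $[0,1]$, and take $m$ samples per pair. With probability at least $1-\delta'$, every optimal policy of the empirical MDP is $37\sqrt{H^3\log(16SA/\delta')/m}$-optimal.*

The Fact also covers unequal action sets. Pad them with zero-reward actions leading to a new absorbing zero-reward state. These need no real samples and change no optimal value, and then $SA\le K(K+1)$.

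**Proof of Theorem 1.** We analyse each step conditionally on the earlier ones. The constant $c_0$ is chosen first and $C_0$ afterwards.

*Step 2.* By Lemma 1, restricting to $\mathcal K$ does not change $V^*$. By Hoeffding's inequality, the empirical Bellman operator moves $Q^*$ by at most $H\sqrt{L/m}$, except with probability $2Ke^{-L}$. Contraction then gives $|\widehat Q-Q^*|\le\zeta$ on $\mathcal K$ and $\|\widehat V-V^*\|_\infty\le\zeta$. Hence
$$Z^*(\mathcal M)\subseteq Z\subseteq\{\Delta\le4\zeta\}.$$
Since $4\zeta\le\xi$, Lemma 2 yields
$$\lambda(\mathcal M,Z)\le4\Lambda(\beta+\xi).\tag{4}$$

*Step 3.* Let $\widetilde\sigma_z$ be the true standard deviation of $r(z,s')+\gamma\widehat V(s')\in[0,H]$. Then $|\widetilde\sigma_z-\sigma_z|\le\zeta$. Theorem 10 of Maurer and Pontil (2009) gives
$$|\widehat\sigma_z-\widetilde\sigma_z|\le H\sqrt{2L/(m-1)}\le2\zeta$$
for all $z$, except with probability $2Ke^{-L}$. Combine this with Lemma 3 and $\widehat\sigma_z\le H$. For both $\sigma'\in\{\sigma,\widetilde\sigma\}$ and every allocation with $n_z\ge m$,
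$$\big|R_{\widehat p,Z}(\widehat\sigma/\sqrt n)-R_{p,Z}(\sigma'/\sqrt n)\big|\le\frac{CH\zeta\log m}{\sqrt m}=\frac{CH^3\sqrt L\log m}{m}\le\tau.\tag{5}$$
The last inequality uses $L'\le2H^2L$ and the choice of $m$.

*Step 4.* Pick $\omega$ with $R_{p,Z}(\sigma/\sqrt\omega)^2\le2\lambda(\mathcal M,Z)$. If this design value is zero, all products $\sigma_zd_z$ vanish and any $\omega$ works. By (5), the allocation $m+\lceil2\lambda(\mathcal M,Z)\omega_z/\tau^2\rceil$ is feasible. By (4), the whole algorithm uses at most
$$8\Lambda(\beta+\xi)/\tau^2+K(4m+1)$$
samples, which is the stated bound. Also by (5), the chosen allocation has $R_{p,Z}(\widetilde\sigma/\sqrt n)\le3\tau$.

*Step 5.* Let $\theta$ be the mean of $\widehat\theta$, and let $e=\widehat\theta-\theta$. Lemma 4 gives
$$\max_{d\in\mathcal D(p,Z)}\langle d,e\rangle\le C(3c_0\varepsilon+H^3L/m)\le\varepsilon/2.\tag{6}$$
Moreover $|\theta_z|\le\Delta(z)+2\zeta\le6\zeta$. Hoeffding's inequality gives $\|e\|_\infty\le\zeta$, except with probability $2Ke^{-L}$. So $\|\widehat\theta\|_\infty\le7\zeta$.

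*Step 6.* Rescale $\widehat\theta$ to $[0,1]$ and apply the Fact with $\delta'=\delta/2$. In the MDP on $Z$ with kernel $p$ and rewards $\widehat\theta$, the output $\widehat\pi$ loses at most
$$C\zeta\sqrt{H^3L/m}=CH^{7/2}L/m\le\varepsilon/2.$$
Let $\pi^*\in\Pi(Z)$ be optimal for $\mathcal M$. By (1) with $f=\widehat V$, and by (6),
$$V^*(s)-V^{\widehat\pi}(s)=\langle\mu_s^{\pi^*}-\mu_s^{\widehat\pi},\widehat\theta\rangle+\langle\mu_s^{\widehat\pi}-\mu_s^{\pi^*},e\rangle\le\varepsilon.$$

The failure probabilities sum to at most $11Ke^{-L}+\delta/2\le\delta$. The sample bound is determined by the inputs. Stopping the algorithm when it would exceed that bound proves the claim about $n^*$. ∎

### 4.2 Proofs of the Lower Bound

Let $T_z$ be the number of queries at $z$, and let $\mathrm{kl}$ be the binary relative entropy. We use Lemma 1 of Kaufmann, Cappé and Garivier (2016). Suppose two models have the same rewards and mutually absolutely continuous rows, and an algorithm stops almost surely. Then every event $G$ determined by its output satisfies
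$$\sum_z\mathbb E_{\mathcal M}[T_z]\,\mathrm{KL}(p_z\|p_z')\ge\mathrm{kl}\big(\mathbb P_{\mathcal M}(G),\mathbb P_{\mathcal M'}(G)\big).\tag{7}$$

**Construction of the Hard Case.** Fix any model $\mathcal M$ and put
$$Z=Z^*(\mathcal M),\qquad\ell=\frac12\log\frac1{4\delta},\qquad m_0=\ell\Big(\frac{5H^3}\varepsilon+\frac1{\xi^2}\Big).$$
Given real numbers $n_z\ge m_0$, let $v=R_{p,Z}(\sigma/\sqrt n)$, and let $d=\mu_s^\pi-\mu_s^{\pi'}$ attain this maximum. When $v>0$, define $\mathcal M^\pm$ by changing only the rows in $Z$:
$$p_z^\pm(s')=p_z(s')\big(1\pm\alpha_zY_z(s')\big),\qquad Y_z(s')=r(z,s')+\gamma V^*(s')-Q^*(z),\qquad\alpha_z=\frac{3\varepsilon d_z}{n_zv^2}.$$

**Lemma 5.** *If $v^2>9\varepsilon^2/\ell$, then $\mathcal M^\pm\in B(\mathcal M,\xi)$, their rows have the same supports as those of $\mathcal M$, and $\sum_{z\in Z}n_z\mathrm{KL}(p_z\|p_z^\pm)<\ell$. No policy is $\varepsilon$-optimal for both.*

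**Proof of Theorem 2.** Take a correct algorithm with finite expected cost on the ball, and any $\mathcal M\in B(\mathcal M_0,\beta-\xi)$. Use the construction with $n_z=\mathbb E_{\mathcal M}[T_z]+m_0$.

Suppose $v^2>9\varepsilon^2/\ell$. By Lemma 5, both alternatives lie in $B(\mathcal M_0,\beta)$, and the events $G_\pm$ that the output is $\varepsilon$-optimal for $\mathcal M^\pm$ are disjoint. One of them has probability at most $1/2$ under $\mathcal M$. It has probability at least $1-\delta$ under its own model. For this event the right side of (7) is at least $\mathrm{kl}(1/2,1-\delta)\ge\ell$, while the left side is less than $\ell$. This is a contradiction.

Therefore
$$\frac{\lambda(\mathcal M)}{\sum_{z\in Z}n_z}\le v^2\le\frac{9\varepsilon^2}\ell.$$
By Lemma 1, $|Z|\le K$. So the expected cost on $\mathcal M$ is at least $\ell\lambda(\mathcal M)/(9\varepsilon^2)-Km_0$. Take the supremum over $\mathcal M$. ∎

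## 5 Further Discussion

### 5.1 The Design Value and the Number of Actions

Call an optimal pair *tied* if its state has another optimal action. Let $N(t)$ be the largest number of tied pairs in a single model of $B(\mathcal M_0,t)$.

**Proposition 1.** *For all $t\ge0$, $\Lambda(t)\le2H^3N(t)$. If $|\mathcal S|\ge2$ and $\xi\in(0,1]$, then $\Lambda(t+\xi)\ge\xi^3N(t)/(2048H)$.*

A tied pair of a model in $B(\mathcal M_0,\beta)$ is a candidate at a state with several actions. So the first inequality recovers a coefficient of the kind used by Feng, Yin and Yang, but it counts only actions that can be optimal together. The second shows that such actions have a cost near every approximate model.

### 5.2 Reading the Design Value from $\mathcal M_0$

**Proposition 2.** $\ \frac14\lambda(\mathcal M_0,\{\Delta_0\le\beta\})\le\Lambda(\beta)\le4\lambda(\mathcal M_0,\mathcal K)+C\beta KH^5.$

For a deterministic simulator, $\lambda(\mathcal M_0,\mathcal K)=0$. The coefficient is then $O(\beta KH^5)$, even if all actions are tied.

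Gaps and variances together still do not determine the complexity. Let $\gamma\ge1/2$ and $N\ge2$. Take absorbing states $\top,\bot$, and states $y_1,\dots,y_N$ that stay put with probability $\gamma$ and otherwise move to $\top$ or $\bot$ with equal probability. Entering $\top$, $y_i$ and $\bot$ pays $1$, $1/2$ and $0$ respectively. One further state has $N$ actions.

- Suppose action $i$ leads to $y_i$. The row of $y_i$ has variance $H/4$, and occupancy $\gamma/(1-\gamma^2)\ge H/3$ under that action. Any design gives some $y_i$ weight at most $1/N$. So $\Lambda(\beta)\ge\Lambda(0)\ge NH^3/36$.
- Suppose every action leads to $y_1$. Occupancy differences are supported on deterministic rows, so $\lambda(\mathcal M_0,\mathcal K)=0$ and $\Lambda(\beta)\le C\beta NH^5$.

The two models have the same $Q_0^*$ and the same variances. By Theorems 1 and 2 with $\xi=\beta$, the ratio of their complexities at small $\varepsilon$ tends to infinity as $\beta\to0$.

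### 5.3 The Role of the Confidence Level

At constant confidence the two sides of Corollary 1 differ by a factor of order $H^2\log2K$. The factor $H^2$ cannot be removed from an upper bound stated in terms of $\Lambda$.

**Proposition 3.** *Let $\gamma\ge1/2$, $\beta\le H^{-5}$ and $\delta\le1/4$, and let $S\ge\max\{16,H^2\}$ be even. Some $\mathcal M_0$ with $S$ states and two actions has $\Lambda(2\beta)=O(S)$ and $n^*=\Omega(SH^2/\varepsilon^2)$ for all small $\varepsilon$.*

## 6 Conclusion and Future Work

For every approximate model, one design value governs the high-accuracy cost of learning in the surrounding ball. Three questions remain open here. At constant confidence, the exact dependence on $H$ for an individual model needs a quantity finer than $\Lambda$. At low accuracy, the remainder terms can dominate and our bounds need not match. Finally, Step 4 maximizes over pairs of policies, and we do not claim that it runs in polynomial time.

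## Appendix A. Proofs of the Main Results

### A.1 Proofs of the Upper Bound

**Proof of Lemma 1.** The rows $p_z$ and $p_{0,z}$ share a common part of mass $1-b$. All one-step returns lie in $[0,H]$. Hence
$$\|Q^\pi-Q_0^\pi\|_\infty\le(1-b)\big(\beta+\gamma\|Q^\pi-Q_0^\pi\|_\infty\big)+bH.$$
By (3) this norm is at most $D$. Maximizing over $\pi$ gives the second claim, and then $\Delta_0\le\Delta+2D$. ∎

**Proof of Lemma 2.** Keep $p$ and set
$$r'(z,s')=\frac{r(z,s')+\Delta(z)\mathbf 1\{z\in Z\}}{1+\xi}.$$
Then $r'\in[0,1]$ and $|r'-r|\le\xi$. The function $V^*/(1+\xi)$ solves the new Bellman optimality equation, and the maximizing pairs are exactly those of $Z$. Occupancies are unchanged, and each variance is divided by $(1+\xi)^2\le4$. ∎

**Proof of Lemma 3.** For $u\in\mathbb R^Z$, let $V_u(s)=\max_{\pi\in\Pi(Z)}\langle\mu_s^\pi,u\rangle$. This is the optimal value for kernel $p$ and rewards $u$. Define $\widehat V_u$ likewise for $\widehat p$. Since occupancies have mass $H$ and Bellman operators are $\gamma$-contractions,
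$$\|V_u-V_{u'}\|_\infty\le H\|u-u'\|_\infty,\qquad\|\widehat V_u-V_u\|_\infty\le H\max_z|\langle\widehat p_z-p_z,V_u\rangle|.\tag{8}$$

We bound the last quantity over $\|u\|_2\le1$ by chaining. For $j\ge0$, let $u^j$ be $u$ rounded toward zero to multiples of $2^{-j}$, and let $u^{-1}=0$. Then $u^j$ determines $u^{j-1}$, and $\|u^j-u^{j-1}\|_\infty\le2^{-j}$. The vector $2^ju^j$ has integer entries, so
$$\|2^ju^j\|_1\le\|2^ju^j\|_2^2\le4^j.$$
Thus $u^j$ takes at most $(2K+1)^{4^j}\le e^{4^jL}$ values.

Each function $f=V_{u^j}-V_{u^{j-1}}$ has $\|f\|_\infty\le H2^{-j}$. By Hoeffding's inequality,
$$\mathbb P\Big(|\langle\widehat p_z-p_z,f\rangle|>2H\sqrt{L/m}\Big)\le2e^{-2\cdot4^jL}.$$
The union over $z$, $j$ and $f$ has probability at most $2K\sum_{j\ge0}e^{-4^jL}\le4Ke^{-L}$.

Outside this union, sum the levels up to $J=\lceil\log_4m\rceil$. The remainder $V_u-V_{u^J}$ contributes at most $2H/\sqrt m$. By (8) and positive homogeneity,
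$$\|\widehat V_u-V_u\|_\infty\le2(J+2)\zeta\|u\|_2\qquad\text{for all }u.$$
Finally, by duality,
$$R_{p,Z}(w)=\max_s\ \sup_{\|x\|_2\le1}\big(V_{wx}(s)+V_{-wx}(s)\big),$$
and likewise for $\widehat p$. Since $\|wx\|_2\le\|w\|_\infty$, the two seminorms differ by at most $4(J+2)\zeta\|w\|_\infty$. ∎

**Proof of Lemma 4.** Fix $\pi_1\in\Pi(Z)$ and define the switch vectors
$$\nu_z=\mathbf 1_z+\gamma\sum_{s'}p_z(s')\mu_{s'}^{\pi_1}-\mu_{s_z}^{\pi_1}\qquad(z\in Z).$$
If $\pi_1$ uses $z$, then $\nu_z=0$. Telescoping gives a vector form of the performance difference identity (Kakade and Langford, 2002):
$$\mu_s^\pi-\mu_s^{\pi_1}=\sum_z\mu_s^\pi(z)\,\nu_z.\tag{9}$$
Apply (9) with $s=s_z$ and the policy $\pi$ that uses $z$ at $s_z$ and follows $\pi_1$ elsewhere. The right side is $\mu_{s_z}^\pi(z)\nu_z$, and $\mu^\pi_{s_z}(z)\ge1$. So $\nu_z$ is an element of $\mathcal D(p,Z)$ multiplied by a number in $[0,1]$.

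Let $F=\max_d\langle d,e\rangle$, $v=R_{p,Z}(\widetilde\sigma/\sqrt n)$ and $h=H^2/m$. Each $\langle d,e\rangle$ is a sum of independent centred terms, one per sample, bounded by $h$ and with total variance at most $v^2$. The same holds for each $\langle\nu_z,e\rangle$. By (9), $F\le2H\max_z|\langle\nu_z,e\rangle|$. The maximal form of Bernstein's inequality gives
$$\mathbb EF\le2H\big(v\sqrt{2\log2K}+h\log2K\big).$$
For a maximum of such sums, Theorem 1.1 of Klein and Rio (2005) states that
$$\mathbb P(F\ge\mathbb EF+x)\le\exp\Big(-\frac{x^2}{2(v^2+2h\,\mathbb EF)+3hx}\Big).$$
Hence $F\le2\,\mathbb EF+v\sqrt{2L}+4hL$ with probability at least $1-e^{-L}$. Substituting the bound on $\mathbb EF$ proves the lemma. ∎

### A.2 Proofs of the Lower Bound

**Proof of Lemma 5.** Under $p_z$, the variable $Y_z$ has mean zero and variance $\sigma_z^2$, and $|Y_z|\le H$. Since $|d_z|\le H$,
$$|\alpha_zY_z|\le\frac{H^2\ell}{3\varepsilon m_0}\le\frac1{15}.$$
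So $p_z^\pm$ are distributions with the same support as $p_z$. Next,
$$\sum_zn_z\alpha_z^2\sigma_z^2=9\varepsilon^2/v^2<\ell.$$
The inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$ gives $\mathrm{KL}(p_z\|p_z^\pm)\le\alpha_z^2\sigma_z^2$. This proves the divergence claim. With $\eta=\sqrt{\ell/m_0}\le\xi$, we also get
$$\|p_z^\pm-p_z\|_1\le|\alpha_z|\sigma_z\le\eta,$$
so $\mathcal M^\pm\in B(\mathcal M,\xi)$.

Let $\theta_z=\alpha_z\sigma_z^2$ on $Z$ and $\theta_z=0$ elsewhere. Then $\langle d,\theta\rangle=3\varepsilon$ and $\|\theta\|_\infty\le H\eta$. For any policy $\bar\pi$, identity (1) in $\mathcal M^\pm$ with $f=V^*$ gives
$$V_\pm^{\bar\pi}(s)-V^*(s)=\langle\mu_{s,\pm}^{\bar\pi},-\Delta\pm\theta\rangle.$$
By (2), $|\langle\mu_{s,\pm}^{\bar\pi}-\mu_s^{\bar\pi},\theta\rangle|\le H^3\eta^2\le\varepsilon/5$. Since $\Delta\ge0$, every policy satisfies
$$V_+^{\bar\pi}(s)+V_-^{\bar\pi}(s)\le2V^*(s)+2\varepsilon/5.$$
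The policies $\pi,\pi'$ that define $d$ use only pairs with $\Delta=0$, so
$$V_+^\pi(s)+V_-^{\pi'}(s)\ge2V^*(s)+3\varepsilon-2\varepsilon/5.$$
The losses of $\bar\pi$ at $s$ in the two models therefore sum to at least $11\varepsilon/5>2\varepsilon$. ∎

### A.3 Proof of Theorem 3

**(i)** Let $V^c$ be the optimal value of $\mathcal M$ after pruning. An optimal policy of $\mathcal M_0$ is kept, so $V^c\ge V_0^*-D$ by Lemma 1. Let $z$ be an optimal pair of $\mathcal M$ at a state $s$. If $z$ was removed, then
$$V^*(s)=Q^*(z)\le V_0^*(s)-\Delta_0(z)+D\le V^c(s)+\varepsilon/2.$$
If $z$ was kept, then $V^*(s)-V^c(s)\le\gamma\|V^*-V^c\|_\infty$. The two cases give $\|V^*-V^c\|_\infty\le\varepsilon/2$.

**(ii)** By continuity, choose $\beta'\in(0,\beta)$ with $D(\beta')=t/2\le H/4$. In this proof put $b=\beta'/2$ and $E=\beta'+\gamma t/2$. By (3), $t/2=(1-b)E+bH$. As $E\le H$, this gives $E\le t/2\le H/4$. Also $H/4\ge t/2\ge bH/(1/H+b)$, so $b\le1/(3H)$ and $\beta'\le1/3$.

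We first describe a model $\mathcal M$ in which rewards depend only on the state entered. The *entry value* of a state is that reward plus $\gamma$ times the state's value.

- The states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$.
- The states $u_+$ and $u_-$ have rewards $1$ and $\beta'$. Each stays put with probability $1-b$ and otherwise moves to $\top$. Their entry values are $H$ and $E$.
- For $i=1,\dots,N$, the state $y_i$ has reward $1/2$ and row
$$\Big(1-\frac2H\Big)\mathbf 1_{y_i}+b\,\mathbf 1_\top+\Big(\frac2H-b\Big)\big(\rho\mathbf 1_{u_+}+(1-\rho)\mathbf 1_{u_-}\big).$$

Here $\rho$ is defined by
$$\rho H+(1-\rho)E=H\,\frac{1-bH}{2-bH}\in\Big[\frac{2H}5,\frac H2\Big].$$
Thus $\rho\in[1/5,1/2]$, and substitution in the Bellman equation gives $V^*(y_i)=H/2$.

To obtain $\mathcal M_0$, lower the rewards of $u_\pm$ and $y_i$ by $\beta'$, and in their rows redirect the mass $b$ from $\top$ to $\bot$. By (3), the value of each of these states drops by exactly $t/2$.

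In both models, add mirror copies $\bar y,\bar u_\pm$ of $y_1,u_\pm$, with each reward $r$ replaced by $1-r$ and with $\top,\bot$ exchanged. The value of $\bar y$ is $H/2$ in $\mathcal M$ and $H/2+t/2$ in $\mathcal M_0$. Finally, add a state $x$ whose action $a_0$ has the row of $\bar y$ and whose action $a_i$ has the row of $y_i$.

Then $\mathcal M\in B(\mathcal M_0,\beta')$. The actions $a_1,\dots,a_N$ have gap $t$ in $\mathcal M_0$, and all actions are optimal in $\mathcal M$.

In $\mathcal M$, the two rows $(x,a_i)$ and $y_i$ have variance at least $(2/H-b)\rho H^2/4\ge H/12$. Starting from $x$, their total occupancy is $1/(1-\gamma(1-2/H))\ge H/3$ under $a_i$, and zero under $a_0$. For any design, some $i$ has total weight at most $1/N$ on these two rows. By Cauchy–Schwarz,
$$\Lambda(\beta')\ge\lambda(\mathcal M)\ge\frac H{12}\Big(\frac H3\Big)^2N.$$
Apply Theorem 2 with $\xi=\beta-\beta'$. ∎

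### A.4 Proofs for Section 5

**Proof of Proposition 1.** Fix $\mathcal M\in B(\mathcal M_0,t)$. Let $\mathcal T$ be its set of tied pairs and $X$ the set of their states. If $\mathcal T$ is empty, then $\lambda(\mathcal M)=0$, so assume it is not.

*Upper bound.* By convexity, $(r+\gamma V^*(s'))^2\le H+\gamma V^*(s')^2$. So an optimal pair has
$$\sigma_z^2\le H+\gamma\,\mathbb E_{p_z}V^*(s')^2-V^*(s_z)^2.$$
Telescoping gives $\sum_z\mu_s^\pi(z)\sigma_z^2\le H^2$ for every optimal $\pi$.

All optimal policies agree outside $X$. For $z\in\mathcal T$, let $\phi_z$ be the occupancy of the trajectory that starts with $z$, continues optimally, and stops on its next arrival in $X$. Put
$$\omega=\frac1{|\mathcal T|}\sum_{z\in\mathcal T}\frac{\phi_z}{\|\phi_z\|_1}.$$
For $s\in X$ we have $\mu_s^\pi=\sum_{z\in\mathcal T}\mu_s^\pi(z)\phi_z$. This vector has mass $H$, so $\mu_s^\pi(z)\|\phi_z\|_1\le H$ for each $z\in\mathcal T$, and $\mu_s^\pi\le H|\mathcal T|\omega$. Using $(x-y)^2\le x^2+y^2$ for $x,y\ge0$, every $d=\mu_s^\pi-\mu_s^{\pi'}$ with $s\in X$ satisfies
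$$\sum_z\sigma_z^2d_z^2/\omega_z\le2H^3|\mathcal T|.$$
For $s\notin X$, condition on the first arrival in $X$. The difference is then a nonnegative combination of such vectors with total weight at most one, so it obeys the same bound. All differences vanish where $\omega$ does, so $\omega$ can be approximated by positive designs.

*Lower bound.* Replace $r$ by $(1-\xi)r+\xi/2$. This preserves $\mathcal T$, moves each reward by at most $\xi/2$, and puts all rewards in $[\xi/2,1-\xi/2]$. Fix two states $s_1,s_2$. At each $z\in\mathcal T$ make three changes.

1. Mix the row with weight $q=\xi/(8H)$ of the uniform distribution on $\{s_1,s_2\}$.
2. Shift $r(z,s_1)$ by $\pm\xi/8$, so that $r+\gamma V^*$ differs by at least $\xi/8$ between $s_1$ and $s_2$.
3. Add a constant to $r(z,\cdot)$ that restores the mean of $r+\gamma V^*$. Its size is at most $qH+\xi/8=\xi/4$.

The result is a model in $B(\mathcal M,\xi)$ with the same optimal pairs. On $\mathcal T$ it has
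$$\sigma_z^2\ge\frac q4\Big(\frac\xi8\Big)^2=\frac{\xi^3}{2048H}.$$
Any design gives some $z\in\mathcal T$ weight at most $1/|\mathcal T|$, and some occupancy difference has $d_z\ge1$. The claim follows. ∎

**Proof of Proposition 2.** The left inequality is Lemma 2. For the right one, fix $\mathcal M\in B(\mathcal M_0,\beta)$.

Couple the next states of the two models through their common part of mass $1-b$. By Lemma 1 and (3), the variables $r+\gamma V^*$ and $r_0+\gamma V_0^*$ then differ by at most $D$ in $L^1$. They differ by at most $H$ pointwise, so $|\sigma_z-\sigma_{0,z}|\le\sqrt{HD}$. By (2), corresponding occupancy differences satisfy
$$\|d-d_0\|_2^2\le\|d-d_0\|_1\|d-d_0\|_\infty\le4\beta H^3.$$
Given a design $\omega$ on $\mathcal K$, let $\omega'_z=\omega_z/2+1/(2K)$. The triangle inequality gives
$$R_{p,\mathcal K}(\sigma/\sqrt{\omega'})\le\sqrt2\,R_{p_0,\mathcal K}(\sigma_0/\sqrt\omega)+2H\sqrt{2K}\Big(\sqrt{HD}+\sqrt{\beta H^3}\Big).$$
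Square this, use $D\le\frac32\beta H^2$, and take the infimum over $\omega$. Finally, $\lambda(\mathcal M)\le\lambda(\mathcal M,\mathcal K)$ by Lemma 1. ∎

**Proof of Proposition 3.** In $\mathcal M_0$, every row is uniform on the $S$ states. Entering a state in the first half pays $1$, and entering any other state pays $0$. All pairs are optimal, $\sigma_z^2=1/4$, and $\|\mu_s^\pi\|_2\le1+H/\sqrt S\le2$. The uniform design gives $\lambda(\mathcal M_0)\le4S$. Proposition 2 then gives $\Lambda(2\beta)=O(S)$.

Let $\eta=9\varepsilon/H$, with $\varepsilon$ so small that $2\eta\le\beta$. For $x\in\{\pm1\}^S$, define $\mathcal M_x$ as follows. The two actions at $s$ enter the first half with probabilities $1/2+x_s\eta$ and $1/2-x_s\eta$, and the next state is uniform within each half. Then $\mathcal M_x\in B(\mathcal M_0,\beta)$, its optimal value is constant, and each wrong action has gap $2\eta$.

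Every transition probability is at least $1/(2S)$. By (1), a policy that is wrong at $S/4$ or more states loses at least $(H-1)\cdot2\eta/8>\varepsilon$.

Take a correct algorithm with expected cost at most $n$ on the ball. Let $G_x$ be the event that its output is wrong for $\mathcal M_x$ at fewer than $S/4$ states. Then $\mathbb P_{\mathcal M_x}(G_x)\ge3/4$. By Hoeffding's inequality, the average of $\mathbb P_{\mathcal M_0}(G_x)$ over $x$ is at most $e^{-S/8}$.

Each row of $\mathcal M_x$ has divergence at most $4\eta^2$ from the uniform row. Averaging (7) over $x$ and using the convexity of $\mathrm{kl}$,
$$4\eta^2n\ge\mathrm{kl}\big(3/4,e^{-S/8}\big)\ge\frac{3S}{32}-\log2\ge\frac S{32}.$$
Hence $n=\Omega(SH^2/\varepsilon^2)$. ∎
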